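\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,graphicx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title[Sign-Changing Weights]{Projection Methods with Sign-Changing Weights and Logarithmic Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
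Zappala's projection method for operator learning expands functions of $L^p$ in polynomials orthogonal for a learned weight $\rho$, which may change sign, and assumes that the resulting projections are uniformly bounded. We consider the cube $[-1,1]^d$ with Lebesgue measure, $1<p<\infty$, and polynomials ordered by total degree. We prove that in this setting no sign-changing weight satisfies the assumption. If $\rho$ changes sign and is nonzero almost everywhere, the largest norm among the projections of degree at most $N$ is at least $c\log N$, where $c=c(\rho,p,d)>0$. No smoothness of $\rho$ or of its sign is required. An explicit weight attains the order $\log N$ for every $p$ when $d=1$, and for every $d$ when $p=2$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Many schemes for learning an operator between function spaces begin by replacing a function with finitely many coefficients. When the coefficients come from linear projections, convergence of the scheme rests on a bound for these projections that does not deteriorate as their rank grows.

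In the neural projection operators of Zappala \cite{Z}, the projections are themselves learned. One chooses a real weight $\rho\in L^q$, where $\frac1p+\frac1q=1$, and expands $f\in L^p$ in polynomials orthogonal for the functional $\mathcal L(f)=\int f\rho\,d\mu$. The form $\mathcal L(fg)$ is only required to be a quasi-inner product, so $\rho$ can take both signs. The approximation and Galerkin results \cite[Theorems 3.2, 4.3, 5.3]{Z} assume that the partial sum projections are uniformly bounded, and the one weight for which this is verified there is $\rho=1$. This leaves open whether a sign-changing weight can satisfy the assumption, and how close it can come.

We address both questions on the cube with Lebesgue measure, the main example of \cite{Z}. Polynomials are ordered by total degree, as in the recursions of \cite[Section 4]{Z}, and $P_n$ denotes the projection on degree at most $n$. Theorem~\ref{thm:main} states that, for $1<p<\infty$,
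\[
\max_{n\le N}\|P_n\|_{L^p\to L^p}\ \ge\ c(\rho,p,d)\log N
\]
whenever $\rho$ changes sign and is nonzero almost everywhere. It follows, with no assumption on the zero set, that uniform boundedness forces $\mathcal L(fg)$ or its negative to be a true inner product. Theorem~\ref{thm:example} shows that $\log N$ is the right order when $d=1$ or $p=2$.

Table~\ref{tab} lists the closest earlier results known to us. On the circle, Hartman and Wintner \cite{HW} proved that the spectrum of a Toeplitz operator with bounded real symbol is the whole interval between its essential bounds. The finite sections of a sign-changing symbol therefore cannot have uniformly bounded inverses, but the argument gives no rate. Logarithmic rates are known for piecewise constant symbols, by work of Landau and Widom \cite{LW} and of Deift, Its and Krasovsky \cite[Theorem 1.3]{DIK}. These results rely on an analysis of isolated jumps. On the interval, Stahl's counterexample and its spectral study by Derevyagin \cite{De} show that particular signed weights behave badly. Our bound holds when the sign of $\rho$ is an arbitrary measurable function, when $|\rho|$ is neither bounded nor bounded away from zero, and in every dimension.

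\begin{table}[ht]
\resizebox{\textwidth}{!}{\begin{tabular}{|c|c|c|c|}
\hline
Source & Setting & Weight & Conclusion\\ \hline
\cite{HW} & circle, $L^2$ & bounded & instability, no rate\\ \hline
\cite{LW,DIK} & line or circle, $L^2$ & piecewise constant & eigenvalue density $\asymp\log n$\\ \hline
\cite{De} & interval & explicit examples & empty resolvent set\\ \hline
Theorem \ref{thm:main} & cube, $L^p$ & in $L^q$, both signs, $\neq0$ a.e. & growth $\ge c\log N$\\ \hline
Theorem \ref{thm:example} & cube, $d=1$ or $p=2$ & explicit, both signs & growth $\le C\log N$\\ \hline
\end{tabular}}
\smallskip
\caption{Results on sign-changing weights and symbols.}\label{tab}
\end{table}

The proof never locates a point where the sign changes. Small projection norms open a spectral gap for the compressions of $\sgn\rho$ to polynomials. We multiply the polynomials by a positive affine function and count the eigenvalues that cross the gap. We show that the count is nonzero on average, and that it would have to vanish if the gap were much wider than $1/\log N$. Both facts are obtained from estimates for positive weights by analytic continuation. The count is Krein's spectral shift function \cite{Kr}, and the strategy recalls the twist argument of Lieb, Schultz and Mattis \cite{LSM}.

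Section~\ref{sec:gap} states the main theorem and derives two consequences of small projection norms. Section~\ref{sec:rec} contains the estimates for positive weights. The two evaluations of the spectral shift occupy Sections~\ref{sec:shift} and~\ref{sec:noshift}. Section~\ref{sec:example} constructs the example, and Section~\ref{sec:end} lists what remains open.

\section{Stable Projections and Spectral Gaps}\label{sec:gap}

Throughout, $S=[-1,1]^d$, $\mu$ is normalized Lebesgue measure on $S$, $1<p<\infty$, and $q$ is the conjugate exponent. Let $\Pi_n$ be the space of real polynomials of total degree at most $n$, with $\Pi_n=0$ for $n<0$. A real function $\rho\in L^q_\mu(S)$ is a \emph{quasi-definite weight} if the form $\int fg\rho\,d\mu$ is nondegenerate on every $\Pi_n$. Equivalently, there is a basis of orthogonal polynomials $p_k$, ordered by degree, with $\mathcal L(p_k^2)\ne0$, whose initial segments span each $\Pi_n$. The projection $P_n:L^p_\mu(S)\to\Pi_n$ is determined by
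\[
\int (f-P_nf)g\rho\,d\mu=0\qquad\text{for all }g\in\Pi_n .
\]
These form a subsequence of the partial sum projections of \cite{Z}. We put $\Lambda_N=\max_{n\le N}\|P_n\|$, with the operator norm of $L^p_\mu(S)$.

\begin{theorem}\label{thm:main}
Let $\rho$ be a quasi-definite weight which is nonzero almost everywhere and takes each sign on a set of positive measure. Then there is $c=c(\rho,p,d)>0$ such that $\Lambda_N\ge c\log N$ for all $N\ge1$.
\end{theorem}

\begin{corollary}\label{cor:definite}
If $\rho$ is a quasi-definite weight and $\sup_n\|P_n\|<\infty$, then either $\rho>0$ almost everywhere or $\rho<0$ almost everywhere.
\end{corollary}

\begin{proof}
By density of polynomials, $P_nf\to f$ for all $f$. Since $P_n\one_{\{\rho=0\}}=0$, the weight is nonzero almost everywhere, and Theorem~\ref{thm:main} applies.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:main}, $\rho$ is as in its statement. We set $w=|\rho|$, normalized by $\int w\,d\mu=1$, and $E=\{\rho>0\}$. For a finite dimensional space $V$ of polynomials, $Q_V$ is the orthogonal projection on $V$ in $L^2(w\,d\mu)$. For measurable $F\subset S$ we define
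\[
J_F=2\cdot\one_F-1,\qquad T_V^F=Q_VJ_F|_V,\qquad T_V=T_V^E .
\]
These operators are self-adjoint, with spectrum in $[-1,1]$. We write $\cos\theta=(\cos\theta_1,\dots,\cos\theta_d)$.

\begin{lemma}\label{lem:gap}
For every $k$ we have $\|T_{\Pi_k}^{-1}\|\le\|P_k\|$.
\end{lemma}

\begin{proof}
Take an orthonormal basis $(e_i)$ of $\Pi_k$ in $L^2(w\,d\mu)$, and let $\mathcal K(x,x')=\sum(T_{\Pi_k}^{-1})_{ij}e_i(x)e_j(x')$. Then $\mathcal K$ is symmetric and $P_k$ has kernel $\mathcal K(x,x')\rho(x')$. The operator with kernel $w(x)^z\mathcal K(x,x')w(x')^{1-z}$ has norm $\|P_k\|$ on $L^p_\mu$ for $\Re z=0$. By transposition it has the same norm on $L^q_\mu$ for $\Re z=1$. Stein's interpolation theorem \cite{St} bounds its $L^2_\mu$ norm at $z=\frac12$ by $\|P_k\|$, and this norm is $\|T_{\Pi_k}^{-1}\|$.
\end{proof}

The next lemma replaces any hypothesis on the size of $w$.

\begin{lemma}\label{lem:nik}
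There is $C=C(p,d)$ such that, if $N$ is large and $\Lambda_N\le\log N$, then $\|g\|_\infty\le\exp((\log N)^C)\int|g|w\,d\mu$ for all $g\in\Pi_N$.
\end{lemma}

\begin{proof}
Let $\kappa_n$ be the maximum of $\|g\|_\infty/\|gw\|_1$ over $\Pi_n$, so that $\kappa_0=1$. By iteration it suffices to prove $\kappa_n\le\exp((\log N)^C)\kappa_m$ for $1\le n\le N$ and $m=\lfloor n/2\rfloor$. Choose $g\in\Pi_n$ and $\theta^0\in[0,\pi]^d$ with $\|g\|_\infty=|g(\cos\theta^0)|=1$ and $\|gw\|_1=1/\kappa_n$.

Put $j=1+\lfloor m/(2d)\rfloor$ and $F(u)=\big(\frac{\sin(ju/2)}{j\sin(u/2)}\big)^4$. Let $f\in\Pi_m$ be the nonnegative polynomial with $\|f\|_p=1$ such that $f(\cos\theta)$ is proportional to
\[
\prod_i\big(F(\theta_i-\theta_i^0)+F(\theta_i+\theta^0_i)\big).
\]
We have $F(u)\le C(1+n|u|)^{-4}$ for $|u|\le\pi$, and $F(u)\ge c$ for $|u|\le1/n$. Also $\sin\theta_i\le(\sin\theta_i^0+1/n)(1+n|\theta_i-\theta_i^0|)$. Hence the probability measure $\mathbb P=f^p\mu$ satisfies $\mathbb P\le Cn^{2d}\mu$, and its density in the variable $\theta\in[0,\pi]^d$ is at most $Cn^d\prod_i(1+n|\theta_i-\theta^0_i|)^{-3}$.

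For a unit vector $e$, the function $h(s)=g(\cos(\theta^0+se/n))$ has exponential type at most $1$ and satisfies $|h|\le|h(0)|=1$ on $\mathbb R$. Bernstein's inequality gives $|h(i/4)|\ge2-e^{1/4}>\frac12$. The Poisson inequality for $\log|h|$ at $i/4$ then gives $\int\log(1/|h(s)|)(1+s^2)^{-1}ds\le C$. Integrating in polar coordinates over $|\theta-\theta^0|\le b/n$, and estimating the complement by the density bound, we obtain
\[
\mathbb P\{|g|<e^{-R}\}\le Cb^{d+1}/R+Cb^{-2}\qquad(b,R\ge1).
\]
Moreover $\mathbb P\{|g|w>M/\kappa_n\}\le CN^{2d}/M$. Take $M=N^{2d+1}$, and let $b$ and $R$ be suitable powers of $\log N$. We find a set $G$ such that
\[
\|f\one_{G^c}\|_p\le\frac1{2\log N},\qquad w\le\frac{Me^R}{\kappa_n}\ \text{ on }G .
\]
The functional $u\mapsto\int(P_mu)f^{p-1}d\mu$ has norm at most $\log N$ on $L^p_\mu$, takes the value $1$ at $f$, and has the form $\int u\tilde g\rho\,d\mu$ with $\tilde g\in\Pi_m$. Thus $\|\tilde gw\|_1\le\|\tilde gw\|_q\le\log N$, and $\|\tilde gw\one_G\|_q\ge\frac12$. The last inequality gives $\|\tilde g\|_\infty\ge\kappa_n/(2Me^R)$. Therefore $\kappa_n\le2Me^R(\log N)\kappa_m$.
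\end{proof}

\section{Recurrence Operators for Positive Weights}\label{sec:rec}

In this section $v$ is an integrable, almost everywhere positive weight on $S$.

\begin{definition}
Let $1\le R\le n$. The weight $v$ is \emph{$(n,R)$-regular} if $\|g\|_\infty\int v\,d\mu\le e^R\int|g|v\,d\mu$ for all $g\in\Pi_{6n}$. We then write $\delta=(R/n)^{1/2}$.
\end{definition}

Give $\cH_k=\Pi_k/\Pi_{k-1}$ the quotient norm from $L^2(v\,d\mu)$, and let $d_k=\dim\cH_k\le C(k+1)^{d-1}$. Identifying $\cH_k$ with the orthogonal complement of $\Pi_{k-1}$ in $\Pi_k$, we identify the polynomials isometrically with $\bigoplus\cH_k$. Multiplication by $x_i$ becomes
\[
x_i=A_i+B_i+A_i^*,
\]
where $A_i$ raises the degree by one, $B_i$ preserves it, and both are contractions. The $A_i$ commute, and as linear maps on $\bigoplus\cH_k$ they do not depend on $v$. We set $U_i=2A_i$ and
\[
|X|_n=n^{-d/2}\|X|_{\Pi_n}\|_{\HS},\qquad \tau(X)=n^{-d}\tr(X|_{\Pi_n}),
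\]
where $\HS$ is the Hilbert--Schmidt norm and $\tau$ is used for degree preserving $X$. Note that $|\tau(X)|\le C|X|_n$. Constants in the next two lemmas depend only on $d$.

We begin with a sum rule in the spirit of \cite{KS}. Its proof uses the factorization underlying matrix canonical moments \cite{DS}.

\begin{lemma}\label{lem:sum}
Let $v$ be $(n,R)$-regular.
\begin{enumerate}
\item Let $Z=U^\alpha+sU^{\alpha'}$, where $s\in\mathbb R$, $|\alpha|=|\alpha'|=m\le n$, and either $\alpha\ne\alpha'$ or $s=0$. For $n'\le2n$,
\[
\sum_{k\le n'}\log\det(Z^*Z|_{\cH_k})\ge-Cm\delta^2n^d .
\]
\item The restrictions to $\Pi_{2n}$ of $B_i$, $U_i^*U_i-1$ and $U_iU_i^*-1$ have Hilbert--Schmidt norm at most $C\delta n^{d/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $\int v\,d\mu=1$, and let $h_k$ be the Gram matrix of the basis $\{2^kx^\beta\}_{|\beta|=k}$ of $\cH_k$. Products of Chebyshev polynomials show that its diagonal entries are at most $4^d$. If $g$ has leading part $2^k\sum c_\beta x^\beta$, the $c_\beta$ are Fourier coefficients of $g(\cos\theta)$. Hence $\sum c_\beta^2\le\|g^2\|_\infty\le e^R\int g^2v\,d\mu$ for $k\le3n$, which means $h_k\ge e^{-R}$. So $a_k=\log\det(4^{-d}h_k)$ lies in $[-CRn^{d-1},0]$ for $k\le 3n$.

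Take the images under $Z$ of the basis of $\cH_k$, together with the basis vectors of $\cH_{k+m}$ not divisible by $x^\alpha$. This system is obtained from the basis of $\cH_{k+m}$ by a unipotent transformation. The inequalities of Fischer and Hadamard give
\[
\det h_{k+m}\le\det(Z^*Z|_{\cH_k})\cdot\det h_k\cdot4^{d(d_{k+m}-d_k)} .
\]
Thus $\log\det(Z^*Z|_{\cH_k})\ge a_{k+m}-a_k$, and summation proves (1).

For (2) fix $i$, and write $A^{(k)},B^{(k)}$ for the restrictions of $A_i,B_i$ to $\cH_k$. The compressions of $1\pm x_i$ to $\Pi_k$ are positive definite and block tridiagonal. Their successive Schur complements $D_k^\pm>0$ satisfy
\[
D_k^\pm+M_k^\pm=1\pm B^{(k)},\qquad M_0^\pm=0,\qquad M_{k+1}^\pm=A^{(k)}(D_k^\pm)^{-1}A^{(k)*}.
\]
In particular $D_k^++D_k^-+M_k^++M_k^-=2$. The operator $M^\pm_{k+1}$ has $d_k$ nonzero eigenvalues, with product $\det(A^{(k)*}A^{(k)})/\det D_k^\pm$. Sum the function $\phi(t)=2t-1-\log2t$ over the nonzero eigenvalues of $D_k^\pm$ and $M_{k+1}^\pm$, for both signs and all $k\le2n$. The result is
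\[
2\tr(M^+_{2n+1}+M^-_{2n+1})-2\sum_{k\le2n}\log\det(U_i^*U_i|_{\cH_k}),
\]
which is at most $C\delta^2n^d$ by (1). Now $\phi(t)\ge c(t-\frac12)^2$ on $(0,2]$, and the $M_k^+$ with $k\le 2n+1$ have $d_{2n+1}$ zero eigenvalues in total. Hence
\[
\sum_{k\le2n}\|D_k^+-\tfrac12\|_{\HS}^2+\sum_{k\le2n+1}\|M_k^+-\tfrac12\|_{\HS}^2\le C\delta^2n^d .
\]
Finally $B^{(k)}=D_k^++M_k^+-1$, and polar decomposition gives $A^{(k)}=(M_{k+1}^+)^{1/2}I_k(D_k^+)^{1/2}$, where $I_k$ is an isometry whose range has codimension $d_{k+1}-d_k$. These two formulas prove (2).
\end{proof}

Let $K_V^v(x,x')$ be the reproducing kernel of $V$ in $L^2(v\,d\mu)$. Its diagonal is $K_V^v(x)=\max_{g\in V}g(x)^2/\int g^2v\,d\mu$. Let $L_k(v)$ be the logarithm of the Gram determinant of the monomial basis of $\Pi_k$ in $L^2(v\,d\mu)$, and let $Q_k$ be the orthogonal projection on $\Pi_k$ in that space. For bounded $f,g$, differentiation at $s=t=0$ gives
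\begin{align}
\partial_sL_k(ve^{sf})&=\int fK_{\Pi_k}^v\,v\,d\mu,\notag\\
\partial_s\partial_tL_k(ve^{sf+tg})&=\tr\big(Q_kf(1-Q_k)gQ_k\big)=:\Cov_k^v(f,g).\label{eq:derivs}
\end{align}
By the reproducing property,
\begin{equation}\label{eq:cov}
\Cov_k^v(f,g)=\frac12\iint(f(x)-f(x'))(g(x)-g(x'))K^v_{\Pi_k}(x,x')^2,
\end{equation}
the integral being taken against $v\,d\mu\otimes v\,d\mu$. Write $\hat f(\alpha)$, $\alpha\in\mathbb Z^d$, for the Fourier coefficients of $f(\cos\theta)$, and put
\[
\cE(f,g)=\frac1{d!}\sum_{\alpha\in\mathbb Z^d}(\alpha_1+\dots+\alpha_d)_+\,\hat f(-\alpha)\hat g(\alpha).
\]
Computing covariances from recurrence coefficients is an idea we take from \cite{BD} and, for product measures on the cube, from \cite{BH}. We need a power saving, without product structure.

\begin{lemma}\label{lem:words}
There is $C_0=C_0(d)\ge1$ with the following properties for every $(n,R)$-regular weight $v$.
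\begin{enumerate}
\item Let $v'$ be $(n,R)$-regular with $1\le v'/v\le6$. If $W,W'$ are the values of the same word of length $m$ in the letters $A_i,B_i,A_i^*$ for the weights $v,v'$, then $|W-W'|_n\le C_0^m\delta$.
\item If $f,g$ are monomials with $\deg f+\deg g=m$, then
\[
\Big|n^{-d}\sum_{k<n}\Cov_k^v(f,g)-\cE(f,g)\Big|\le C_0^m\delta^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $m>n$ then $\delta\ge m^{-1/2}$, and trivial bounds suffice. Let $m\le n$, so that every subword maps $\Pi_n$ into $\Pi_{2n}$.

The two norms on $\bigoplus\cH_k$ in (1) agree up to a factor $\sqrt6$. If $U_i^\dagger$ is the adjoint for $v'$, then
\[
U_i^*-U_i^\dagger=U_i^*(1-U_iU_i^\dagger)+(U_i^*U_i-1)U_i^\dagger .
\]
So (1) follows from Lemma~\ref{lem:sum}(2) by changing one letter at a time.

For (2), we use
\[
U_j^*U_i-U_iU_j^*=U_j^*U_i(1-U_jU_j^*)+(U_j^*U_j-1)U_iU_j^* .
\]
By Lemma~\ref{lem:sum}(2), up to an error $C^m\delta$ in $|\cdot|_n$, a word containing some $B_i$ is zero, and a word in the $U_i,U_i^*$ can be simplified as if the $U_i$ were commuting unitaries. A degree preserving word thus reduces to $(U^\alpha)^*U^{\alpha'}$, where $|\alpha|=|\alpha'|$ and $\alpha,\alpha'$ have disjoint supports. If both are zero we get $\tau(1)=1/d!+O(1/n)$. Otherwise Lemma~\ref{lem:sum}(1) and $\log t\le t-1$ give
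\[
-Cm\delta^2\le\tau(Z^*Z-1)\le2s\,\tau\big((U^\alpha)^*U^{\alpha'}\big)+C^m(\delta+s^2).
\]
Taking $s=\pm\delta^{1/2}$ yields $|\tau((U^\alpha)^*U^{\alpha'})|\le C^m\delta^{1/2}$. So, with this error, $\tau$ of a degree preserving word is $1/d!$ times its mean over the torus after the substitution $U_j=e^{i\theta_j}$, $B_j=0$.

Now expand $f$ and $g$ into words $W_1$ and $W_2$. A pair contributes to \eqref{eq:derivs} only if $W_2$ raises the degree by some $j>0$ and $W_1$ lowers it by $j$. Its total contribution is then
\[
\sum_{k<n}\ \sum_{k-j<k'\le k}\tr(W_1W_2|_{\cH_{k'}})=jn^d\tau(W_1W_2)+O(j^2n^{d-1}).
\]
Summing over the at most $3^m$ pairs proves (2).
\end{proof}

The next lemma is where the change of sign enters.

\begin{lemma}\label{lem:r}
There is $a\in\mathbb R^d$ with $|a|_1\le1/(24C_0)$ such that, for $r=1+a\cdot x$ and $\varphi=2\log r$, we have $\cE(\one_E,\varphi)\ne0$.
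\end{lemma}

\begin{proof}
Otherwise, expanding the logarithm shows that $\cE(\one_E,(a\cdot x)^m)=0$ for all $a$ and $m$. Then $\cE(\one_E,g)=0$ for all polynomials $g$. For $g(\cos\theta)=\prod\cos\alpha_i\theta_i$ with $\alpha\ne0$, the number $\cE(\one_E,g)$ is a positive multiple of $\hat\one_E(\alpha)$. So $\one_E$ would be constant almost everywhere.
\end{proof}

We fix these $r$ and $\varphi$. The coefficients of degree $m$ in the power series of $\varphi$ have absolute sum at most $2|a|_1^m$. Hence Lemma~\ref{lem:words}(2) holds, with error $C_f\delta^{1/2}$, when $g=\varphi$ and $f$ is either $\varphi$ or a polynomial.

Let $\omega$ be the product Chebyshev probability measure on $S$. The last lemma of this section adapts the classical upper bound for Christoffel functions, cf.\ \cite{MNT}.

\begin{lemma}\label{lem:chr}
The measures $n^{-d}K_{\Pi_n}^w\,w\,d\mu$ converge to $\omega/d!$ in total variation.
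\end{lemma}

\begin{proof}
Write $w\,d\mu=\tilde w\,d\omega$, and let $\theta^0\in(0,\pi)^d$ be a Lebesgue point of $\tilde w(\cos\theta)$ at which this function is positive. Let $\psi$ be smooth, nonnegative, nonzero, even in each variable, and supported in the open unit ball of $\ell^1_d$. Put
\[
F_n(\theta)=\sum_\alpha\psi(\alpha/n)e^{i\alpha\cdot\theta},\qquad g(\cos\theta)=\sum_{\epsilon\in\{\pm1\}^d}F_n(\theta-\epsilon\theta^0),
\]
where signs act coordinatewise. Then $g\in\Pi_n$, and $|F_n(\theta)|\le C_Mn^d(1+n|\theta|)^{-M}$ on $[-\pi,\pi]^d$ for every $M$. With $x^0=\cos\theta^0$, it follows that $g(x^0)\sim n^d\int\psi$ and $\int g^2w\,d\mu\sim2^dn^d\tilde w(x^0)\int\psi^2$. The ball has volume $2^d/d!$, so letting $\psi$ approach its indicator gives
\[
\liminf_n n^{-d}K^w_{\Pi_n}\tilde w\ge1/d!\qquad\text{almost everywhere.}
\]
Hence $\int(1/d!-n^{-d}K^w_{\Pi_n}\tilde w)_+\,d\omega\to0$. The total masses $n^{-d}\dim\Pi_n$ tend to $1/d!$, and the lemma follows.
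\end{proof}

\section{The Spectral Shift of a Sign Change}\label{sec:shift}

Let $\nu_V^F(u)$ be the number of eigenvalues of $T_V^F$ greater than $u$. For $1\le j\le n$ define the averaged spectral shift
\[
\xi_j^F=\frac1{jn^d}\sum_{k<n}\big(\nu^F_{r^j\Pi_k}-\nu^F_{\Pi_k}\big).
\]
Both $r^j\Pi_k$ and $\Pi_k$ have the same codimension $O(jn^{d-1})$ in $\Pi_{k+j}$. By interlacing, $|\xi_j^F|\le C$, and $\xi_j^F$ vanishes outside $[-1,1]$.

We denote by $\cP\xi$ the Poisson extension of a bounded function $\xi$ to the upper half-plane. If $\xi$ is real and has compact support, then $\pi\cP\xi$ is the imaginary part of $\cC\xi(z)=\int\xi(u)(u-z)^{-1}du$.

\begin{hypothesis}\label{hyp}
The integer $n$ tends to infinity along a sequence, and:
\begin{enumerate}
\item $w$ is $(n,l)$-regular, where $l=\lfloor n^{1/10}\rfloor$;
\item $\eta=\eta_n>0$ satisfies $\eta\to0$ and $\eta\log n\to\infty$.
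\end{enumerate}
\end{hypothesis}

The scale $1/\log n$ comes from the following lemma.

\begin{lemma}\label{lem:cont}
Assume Hypothesis~\ref{hyp}(2). Let $\xi=\xi_n$ be real, uniformly bounded, and supported in $[-2,2]$. If $\cC\xi=O(n^{-c_1})$ uniformly on $[3,4]$ for some $c_1>0$, then $\cP\xi(y+i\eta)\to0$ uniformly for $|y|\le1$.
\end{lemma}

\begin{proof}
Let $|\xi|\le M$. The function $\Theta=\tanh(\cC\xi/(4M))$ is holomorphic and bounded by $1$ in the upper half-plane, and $|\cP\xi|\le CM|\Theta|$. The harmonic measure of $[3,4]$ at $y+i\eta$ is at least $c\eta$. The two constants theorem gives $|\Theta(y+i\eta)|\le(Cn^{-c_1})^{c\eta}$ for large $n$, and this tends to zero.
\end{proof}

\begin{theorem}\label{thm:shift}
Under Hypothesis~\ref{hyp}, $\cP\xi_1^E(y+i\eta)\to\cE(\one_E,\varphi)$ uniformly for $|y|\le\frac12$.
\end{theorem}

\begin{proof}
Write $z=y+i\eta$. For bounded real $f$ put
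\[
H_f(s)=n^{-d}\sum_{k<n}\big(L_k(r^{2s}e^fw)-L_k(r^{2s}w)\big),\qquad
\Phi_j(f)=\frac{H_f(j)-H_f(0)}j .
\]
Adding a constant to $f$ does not change $\Phi_j(f)$. For $\lambda\in[3,4]$ let $t=\log\frac{\lambda-1}{\lambda+1}$, so that $|t|<1$ and $\lambda-J_F=(\lambda+1)e^{t\one_F}$. Expressing the determinants through eigenvalues, we get
\begin{equation}\label{eq:cauchy}
\cC\xi_j^F(\lambda)=\Phi_j(t\one_F),\qquad \cC\one_{[-1,1]}(\lambda)=t .
\end{equation}

\emph{Step 1: passing from $r$ to $r^l$.}
For $0\le s\le l$, the weights $r^{2s}w$ and $r^{2s}e^{t\one_E}w$ are $(n,Cl)$-regular. By \eqref{eq:derivs}, $H_{t\one_E}''(s)$ is the difference of their averaged covariances of $\varphi$ with itself. By Lemma~\ref{lem:words}(2) it is $O((l/n)^{1/4})$. Hence
\[
|\Phi_l(t\one_E)-\Phi_1(t\one_E)|\le Cl(l/n)^{1/4}\le Cn^{-1/8}.
\]
By Lemma~\ref{lem:cont}, it suffices to prove the theorem for $\xi_l^E$.

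\emph{Step 2: small sets have small effect.}
Let $g$ be the Taylor polynomial of $r^{-l}$ of degree $l$, and put $e=r^lg$. Since $|a|_1\le\frac1{24}$ and $\binom{l+j-1}{j}\le2^{l+j}$, we have $|e-1|\le2^{-l}$ on $S$. Moreover
\begin{equation}\label{eq:sandwich}
e\,\Pi_{k-l}\subset r^l\Pi_k\subset\Pi_{k+l},\qquad \Pi_{k-l}\subset\Pi_k\subset\Pi_{k+l}.
\end{equation}
Both $K_V^v(x)$ and $\nu_V^F(u)$ increase with $V$. Replacing $V$ by $eV$ changes $K_V^v(x)$ by a factor $1+O(2^{-l})$. By the min-max principle, it moves each eigenvalue of $T_V^F$ by $O(2^{-l})$.

Define the measures
\[
\sigma^v=\frac1{ln^d}\sum_{k<n}\big(K^v_{r^l\Pi_k}-K^v_{\Pi_k}\big)v\,d\mu,\qquad
\beta_n=n^{-d}K^w_{\Pi_{2n}}w\,d\mu,
\]
and put $\sigma=\sigma^w$. The derivative of $\Phi_l$ at $f$ is integration against $\sigma^{w\exp f}$. By \eqref{eq:sandwich}, the $k$-th difference of kernels is bounded in absolute value by $K^v_{\Pi_{k+l}}-(1-C2^{-l})K^v_{\Pi_{k-l}}$. The sum telescopes, and we obtain
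\begin{equation}\label{eq:dom}
|\sigma^v|\le C\beta_n\qquad\text{whenever }|\log(v/w)|\le3 .
\end{equation}
In the same way $|\cP\xi_l^F(z)|\le2n^{-d}\cP\nu^F_{\Pi_{2n}}(z)+O(n2^{-l}/\eta)$. An eigenvalue $u\in[-1,1]$ contributes $\frac1\pi\arg(z-u)\le C(\eta+1+u)$ to $\cP\nu^F_{\Pi_{2n}}(z)$, and $\tr(1+T^F_{\Pi_{2n}})=2n^d\beta_n(F)$. Also $\xi_l^{F^c}(u)=-\xi_l^F(-u)$ almost everywhere. Therefore, uniformly in $F$ and $y$,
\begin{equation}\label{eq:small}
|\cP\xi_l^F(z)|+|\cP\xi_l^{F^c}(z)|\le C\beta_n(F)+o(1).
\end{equation}

\emph{Step 3: the limit of $\sigma(E)$.}
For a polynomial $f$, \eqref{eq:derivs} and Lemma~\ref{lem:words}(2) give
\[
\int f\,d\sigma=\frac1l\int_0^ln^{-d}\sum_{k<n}\Cov_k^{r^{2s}w}(f,\varphi)\,ds\longrightarrow\cE(f,\varphi).
\]
The functional $\cE(\cdot,\varphi)$ is continuous on $L^1(\omega)$, because $\hat\varphi$ decays exponentially. Approximate $\one_E$ by polynomials in $L^1(\omega)$ and use \eqref{eq:dom} with Lemma~\ref{lem:chr}. This shows that $\sigma(E)\to\cE(\one_E,\varphi)$.

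\emph{Step 4: localization.}
Fix $\epsilon>0$. Choose a nonempty compact set $E_0\subset E$ and $s_0>0$ such that, with $\Delta=\dist(\cdot,E_0)$, the set $F_0=(E\cup\{\Delta\le s_0\})\setminus E_0$ has $\omega(F_0)<\epsilon$. Let $h=l^{-1/3}$. By averaging, there is $s\in[0,s_0]$, depending on $n$, for which the layer $\Sigma=\{|\Delta-s|\le2h\}$ has $\beta_n(\Sigma)\le Ch/s_0$. Put $\Omega=\{\Delta\le s\}$. Then $E\triangle\Omega\subset F_0$, and
\begin{equation}\label{eq:split}
t\one_E=t\one_{E\setminus\Omega}+(-t\one_{\Omega\setminus E})+t\one_\Omega .
\end{equation}
We modify the three summands on $\Sigma$. Let $f_1,f_2$ be the first two, set to zero on $\Sigma$. Let $f_3$ equal $t$ where $\Delta\le s-h$, vanish where $\Delta\ge s+h$, and be affine in $\Delta$ in between. For all pairs $(i,j)$ other than $(1,1)$ and $(2,2)$,
\[
|f_i(x)-f_i(x')|\,|f_j(x)-f_j(x')|\le Ch^{-2}|x-x'|^2 .
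\]
Indeed $f_3$ is Lipschitz, and for $i\ne j$ the left side vanishes when $|x-x'|<h$. For every weight $v$ and every coordinate $x_m$ we have $\Cov_k^v(x_m,x_m)=\|A_m|_{\cH_k}\|_{\HS}^2\le d_k$. So \eqref{eq:cov} gives $|\Cov_k^v(f_i,f_j)|\le Ch^{-2}n^{d-1}$ for these pairs. The corresponding second derivatives of $\Phi_l$ are therefore $O(l^{-1}h^{-2})=O(h)$ everywhere, and
\[
\Phi_l(f_1+f_2+f_3)=\Phi_l(f_1)+\Phi_l(f_2)+\int f_3\,d\sigma+O(h).
\]
By \eqref{eq:dom}, returning to the summands of \eqref{eq:split} costs $O(\beta_n(\Sigma))$. Adding the constant $t$ to the second summand, we arrive at
\[
\Phi_l(t\one_E)=\Phi_l(t\one_{E\setminus\Omega})+\Phi_l(t\one_{(\Omega\setminus E)^c})+t\sigma(\Omega)+O_\epsilon(l^{-1/3}).
\]
By \eqref{eq:cauchy} and Lemma~\ref{lem:cont},
\[
\cP\xi_l^E(z)=\cP\xi_l^{E\setminus\Omega}(z)+\cP\xi_l^{(\Omega\setminus E)^c}(z)+\sigma(\Omega)+o(1).
\]
By \eqref{eq:dom} and \eqref{eq:small}, the right side differs from $\sigma(E)$ by at most $C\beta_n(F_0)+o(1)$. Lemma~\ref{lem:chr} bounds this by $C\epsilon+o(1)$, with $C$ independent of $\epsilon$. Step 3 completes the proof.
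\end{proof}

\section{The Spectral Shift in a Gap}\label{sec:noshift}

We now show that a gap much wider than $\eta$ forces the opposite conclusion. We write $n_+$ and $n_-$ for the numbers of positive and negative eigenvalues of a self-adjoint operator.

\begin{theorem}\label{thm:noshift}
Assume Hypothesis~\ref{hyp}. Suppose that no $T_{\Pi_k}$ with $k\le n$ has an eigenvalue in $(-\gamma,\gamma)$, where $\gamma=\gamma_n\le1$ and $\gamma/\eta\to\infty$. Then there are $y=y_n\in[-\frac12,\frac12]$ such that $\cP\xi_1^E(y+i\eta)\to0$.
\end{theorem}

\begin{proof}
Put $b=(\gamma\eta)^{1/2}$, so that $\eta/b\to0$ and $b/\gamma\to0$. For $k<n$ let
\[
V=\Pi_{k+1},\qquad V'=r\Pi_k\subset V,\qquad \cV=V\ominus\Pi_k\cong\cH_{k+1},
\]
the complement being taken in $L^2(w\,d\mu)$. We suppress $k$ in the notation.

By interlacing, $T_{V'}$ has at most $d_{k+1}$ eigenvalues in $(-\gamma,\gamma)$. By averaging we can choose $|y|\le\gamma/2$, not an eigenvalue of any $T_{V'}$, such that the numbers $m_k$ of eigenvalues of $T_{V'}$ in $[y-b,y+b]$ satisfy
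\[
n^{-d}\sum_{k<n}m_k\le Cb/\gamma\to0 .
\]
The oscillation of $\xi_1^E$ on $[y-b,y+b]$ then tends to zero. So it suffices to show that $\xi_1^E(y)\to0$.

\emph{Step 1: reduction to operators on $\cV$.}
Define
\[
G(\lambda)=Q_\cV(T_V-\lambda)^{-1}|_\cV,\qquad
\widetilde G(\lambda)=Q_\cV(T_{V'}-\lambda)^{-1}Q_{V'}|_\cV .
\]
For $\lambda\in(-\gamma,\gamma)$, $G(\lambda)$ is the inverse of the Schur complement of $T_{\Pi_k}-\lambda$ in $T_V-\lambda$. It is therefore invertible, with constant inertia
\[
\iota_\pm=n_\pm(T_V-y)-n_\pm(T_{\Pi_k}-y).
\]
Let $V''$ be the complement of $V'$ in $V$ that is orthogonal for the form of $T_V-y$. On $V$ we have
\[
(T_V-y)^{-1}-(T_{V'}-y)^{-1}Q_{V'}=(T_{V''}-y)^{-1}Q_{V''}.
\]
Inertia is additive over $V'\oplus V''$, and compression does not increase $n_\pm$. Hence $n_\pm(G(y)-\widetilde G(y))\le n_\pm(T_V-y)-n_\pm(T_{V'}-y)$, that is,
\begin{equation}\label{eq:inertia}
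\pm\big(\nu^E_{V'}(y)-\nu^E_{\Pi_k}(y)\big)\le\iota_\pm-n_\pm\big(G(y)-\widetilde G(y)\big).
\end{equation}

\emph{Step 2: a relation away from the spectrum.}
For a weight $v$, let $X^v$ be the compression to $\cH_{k+1}$ of the orthogonal projection on $V'$ in $L^2(v\,d\mu)$. Put $X=X^w=Q_\cV Q_{V'}|_\cV$. For $g\in\Pi_k$ we have $\|Q_\cV(rg)\|\le\|(r-1)g\|\le\frac1{23}\|rg\|$, so $0\le X\le\frac14$.

Let $\lambda$ be real with $2\le|\lambda|\le5$, and let $v=|J_E-\lambda|w$. We claim that $\widetilde G(\lambda)=X^vG(\lambda)$. For $u\in\cV$, the polynomial $f=(T_V-\lambda)^{-1}u$ satisfies
\[
\int fg(J_E-\lambda)w\,d\mu=\int ugw\,d\mu\qquad(g\in V),
\]
so $f$ is orthogonal to $\Pi_k$ for the weight $v$. The polynomial $(T_{V'}-\lambda)^{-1}Q_{V'}u$ satisfies the same equations for $g\in V'$, so it is the $v$-orthogonal projection of $f$ on $V'$. Passing to classes modulo $\Pi_k$ proves the claim.

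In $L^2(v\,d\mu)$ the projection on $V'$ equals
\[
rQ_k(Q_kr^2Q_k)^{-1}Q_kr=\sum_{j\ge0}rQ_k\big((1-r^2)Q_k\big)^jr .
\]
Expand this into words in $A_i,B_i,A_i^*$ and compress to $\cH_{k+1}$. The projections only delete certain words, according to a rule that is independent of $k$ and $v$. The coefficients of the words of length $m$ have absolute sum at most $(12|a|_1)^m\le(2C_0)^{-m}$. Both $w$ and $v$ are $(n,l+2)$-regular, so Lemma~\ref{lem:words}(1) gives $\sum_{k<n}\|X^v-X\|_{\HS}^2\le Cln^{d-1}$.

Write $\approx$ when the difference of two families of operators on $\cV$ obeys this last bound. We have shown that $\widetilde G(\lambda)\approx XG(\lambda)$. Taking adjoints gives $XG(\lambda)\approx G(\lambda)X$. Put
\[
Y_1=(1-2X)^{1/2},\qquad Y_2=(1-X)^{1/2}.
\]
These are Lipschitz functions of $X$. Comparing matrix entries in an eigenbasis of $X$, we get $Y_jG(\lambda)\approx G(\lambda)Y_j$.

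\emph{Step 3: continuation into the gap.}
The difference $G-\widetilde G$ need not be increasing, so we work instead with
\begin{align*}
H_1(z)&=G(y+z)-\widetilde G(y-z)+Y_1\big(G(y+z)-G(y-z)\big)Y_1,\\
H_2(z)&=Y_2\big(2G(y+z)-G(y-z)\big)Y_2 .
\end{align*}
Note that $H_1(0)=G(y)-\widetilde G(y)$. Each $H_j$ is a finite sum $\sum_iM_i/(u_i-z)$ with $|u_i|\le\frac32$, $M_i\ge0$ and $\sum_iM_i=3(1-X)$. In the upper half-plane $H_j$ has positive definite imaginary part. So $\tr\log H_j$ is holomorphic there, and its imaginary part is bounded, with boundary values $\pi n_-(H_j(u))$. Since $\tr\log H_1-\tr\log H_2$ vanishes at infinity,
\[
\cC\zeta=n^{-d}\sum_{k<n}\log\frac{\det H_1}{\det H_2},\qquad\text{where }\ \zeta=n^{-d}\sum_{k<n}\big(n_-(H_1)-n_-(H_2)\big).
\]
The function $\zeta$ is uniformly bounded and supported in $[-2,2]$. For $z\in[3,4]$, Step 2 gives
\[
H_1(z)\approx(2-2X)G(y+z)-(1-X)G(y-z)\approx H_2(z),
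\]
and $H_j(z)\le-c<0$. Hence $|\log(\det H_1/\det H_2)|\le Cd_{k+1}^{1/2}\|H_1-H_2\|_{\HS}$. By Cauchy--Schwarz, $|\cC\zeta|\le C(l/n)^{1/2}$ on $[3,4]$. Lemma~\ref{lem:cont} yields
\begin{equation}\label{eq:zeta}
\cP\zeta(\pm b/2+i\eta)\to0 .
\end{equation}

\emph{Step 4: monotonicity in the gap.}
Let $n$ be so large that $b\le\gamma/20$. If $|s|\ge\gamma/2$ and $|u|\le b$, then
\[
\frac2{s-u}-\frac1{s+u}=\frac1{s-u'},\qquad |u'|=\Big|\frac{u(3s+u)}{s+3u}\Big|\le5|u|\le\frac\gamma4 .
\]
Applying this to the eigenvalues $s$ of $T_V-y$, we obtain
\[
G(y-\gamma/4)\le2G(y+u)-G(y-u)\le G(y+\gamma/4).
\]
The outer operators are invertible and have the same inertia, so $n_\pm(H_2(u))=\iota_\pm$ for $|u|\le b$.

Now let $0<u<b$, avoiding the finitely many values at which $H_1(\pm u)$ is undefined or singular. The function $G$ increases on the gap. So does the contribution to $\widetilde G$ on $[y-b,y+b]$ of every eigenvalue outside that interval. Thus $H_1(u)-H_1(0)$ and $H_1(0)-H_1(-u)$ each have at most $m_k$ negative eigenvalues, and
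\[
n_-(H_1(0))\ge n_-(H_1(u))-m_k,\qquad n_+(H_1(0))\ge n_+(H_1(-u))-m_k .
\]
We insert these in \eqref{eq:inertia}, use $\iota_+-n_+(H_1(-u))=n_-(H_1(-u))-\iota_-$, and sum over $k$. The result is
\[
\zeta(u)-o(1)\le\xi_1^E(y)\le\zeta(-u)+o(1),
\]
uniformly for almost all $u\in(0,b)$. The Poisson kernel at $b/2+i\eta$ gives mass $1-o(1)$ to $(0,b)$. Hence \eqref{eq:zeta} implies $\xi_1^E(y)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Lambda_N\ge1$, failure of the theorem means that $\Lambda_N/\log N\to0$ along a sequence. Put
\[
n=\lfloor N/6\rfloor,\qquad \gamma=1/\Lambda_N,\qquad \eta=(\gamma/\log n)^{1/2}.
\]
Then $\eta\to0$ and $\eta\log n=\gamma/\eta=(\gamma\log n)^{1/2}\to\infty$. Lemma~\ref{lem:nik} gives Hypothesis~\ref{hyp}(1) for large $n$, and Lemma~\ref{lem:gap} gives the gap $(-\gamma,\gamma)$. Theorems~\ref{thm:shift} and~\ref{thm:noshift} together imply $\cE(\one_E,\varphi)=0$, which contradicts Lemma~\ref{lem:r}.
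\end{proof}

As a special case we get a quantitative analogue of the Hartman--Wintner theorem for arbitrary measurable sets.

\begin{corollary}
Let $F\subset S$ be measurable with $0<\mu(F)<1$, and let $0<\lambda<1$. There is $C=C(F,\lambda)$ such that, for every $N\ge2$, the compression of $\one_F$ to some $\Pi_k\subset L^2_\mu(S)$ with $k\le N$ has an eigenvalue within $C/\log N$ of $\lambda$.
\end{corollary}

\begin{proof}
If $\lambda$ is an eigenvalue for some $k$, this is clear. Otherwise $\rho=\one_F-\lambda$ is quasi-definite, and for $p=2$ the distance from $\lambda$ to the $k$-th spectrum is at most $1/\|P_k\|$.
\end{proof}

\section{Weights with Logarithmic Growth}\label{sec:example}

We turn to the upper bound. The quadratic decomposition below is a classical construction of Chihara \cite[Chapter I]{Ch}. What has to be proved is the estimate for the projections.

\begin{theorem}\label{thm:example}
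Let $d=1$, $1<p<\infty$ and $\alpha=\frac1p-\frac12$. Then
\[
\rho(x)=(x+2)\sgn(x)\big(x^2(1-x^2)\big)^\alpha
\]
is a quasi-definite weight with $\Lambda_N\asymp\log N$ as $N\to\infty$. For $p=2$ and every $d$, the same holds for $\rho(x)=(x_1+2)\sgn x_1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} we only need quasi-definiteness and the upper bound. Let $d=1$. The exponents $2\alpha q=q-2$ and $\alpha q$ exceed $-1$, so $\rho\in L^q$. Put $y=x^2$ and $\vartheta(y)=(y(1-y))^\alpha$, and write
\[
f(x)=f_0(y)+xf_1(y)=F_0(y)+(x-2)F_1(y),\qquad F_0=f_0+2f_1,\quad F_1=f_1 .
\]
Decompose a polynomial $g$ in the same way. Taking the even part of $fg\rho$ gives
\begin{equation}\label{eq:chihara}
\int_{-1}^1fg\rho\,dx=\int_0^1\big(F_0G_0-(4-y)F_1G_1\big)\vartheta\,dy .
\end{equation}
We have $f\in\Pi_n$ exactly when $\deg F_0\le m=\lfloor n/2\rfloor$ and $\deg F_1\le j=\lfloor(n-1)/2\rfloor$. So $\rho$ is quasi-definite. Let $\mathsf S_m$ and $\mathsf S'_j$ be the orthogonal partial sum operators on $[0,1]$ for the weights $\vartheta$ and $(4-y)\vartheta$. By \eqref{eq:chihara},
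\begin{equation}\label{eq:Pn}
P_nf=\mathsf S_mf_0+x\,\mathsf S_mf_1+(x-2)(\mathsf S'_j-\mathsf S_m)f_1 .
\end{equation}
The norm $\|f\|_p$ is comparable to the sum of the norms of $f_0(x^2)$ and $xf_1(x^2)$ in $L^p(0,1)$. We may assume that $n$ is large.

We use two known facts. First, for $\alpha>-\frac12$ the operators $\mathsf S_m$ are uniformly bounded on unweighted $L^p(dy)$ if $|\frac1p-\frac{\alpha+1}2|<\frac14$ \cite{Mu}. Our $\alpha$ satisfies this. Second, for $\alpha_0,\alpha_1\ge-\frac12$, the orthonormal polynomial of degree $k\ge1$ for $y^{\alpha_0}(1-y)^{\alpha_1}$ is bounded at $y=x^2$, $0<x<1$, by $C(x+1/k)^{-\alpha_0-1/2}(1-x)^{-\alpha_1/2-1/4}$ \cite[Theorem 7.32.2]{Sz}.

Let $R_k$ and $\widetilde R_k$ be orthonormal for $\vartheta$ and $y\vartheta$, with positive leading coefficients. Put
\[
u(x)=(x+1/n)^{-1/p}(1-x)^{-1/(2p)} .
\]
For $|k-m|\le1$ we get $|R_k(x^2)|\le Cu(x)$ and $|x^2\widetilde R_k(x^2)|\le Cxu(x)$. Direct integration over $(0,1)$ gives $\|u\|_p\le C(\log n)^{1/p}$ and $\|u(x)\vartheta(x^2)\|_q\le C(\log n)^{1/q}$. So any operator on $L^p(0,1)$ whose kernel is bounded by
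\begin{equation}\label{eq:kernel}
Cu(x)u(x')\vartheta(x'^2)
\end{equation}
has norm at most $C\log n$.

The Christoffel--Darboux formula for $K_m(y,y')=\sum_{k\le m}R_k(y)R_k(y')$ can be written as
\[
(y-y')K_m(y,y')=c_m\big(y\widetilde R_m(y)R_m(y')-R_m(y)y'\widetilde R_m(y')\big),
\]
where $c_m\le1$ is the ratio of the leading coefficients of $R_m$ and $\widetilde R_m$. Hence $|K_m(x^2,x'^2)|\le Cu(x)u(x')/|x-x'|$. In the variable $x$, the operator $x^\kappa\mathsf S_mx^{-\kappa}$ has kernel
\[
2x^\kappa x'^{\,1-\kappa}K_m(x^2,x'^2)\vartheta(x'^2).
\]
For $\kappa=1/p$ it is uniformly bounded on $L^p(dx)$, by the first fact. For $0\le\kappa\le1$ the number $x^\kappa x'^{\,1-\kappa}$ lies between $x$ and $x'$. So the kernels for $\kappa=0$ and $\kappa=1$ differ from the kernel for $\kappa=1/p$ by at most \eqref{eq:kernel}. This handles the first two terms of \eqref{eq:Pn}.

For the third term we use
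\[
\mathsf S'_jF=\mathsf S_{j+1}F-\frac{K_{j+1}(\cdot,4)}{R_{j+1}(4)}\int_0^1FR_{j+1}\vartheta\,dy .
\]
Indeed, the right side has degree at most $j$, and its difference from $F$ is $\vartheta$-orthogonal to $(4-y)\Pi_j$. The three-term recurrence gives $0<R_j(4)<R_{j+1}(4)$, so the Christoffel--Darboux formula bounds the quotient by $|R_j|+2|R_{j+1}|$ on $[0,1]$. Since $j+1$ is $m$ or $m+1$, the operator $xf_1\mapsto(\mathsf S'_j-\mathsf S_m)f_1$ also has kernel bounded by \eqref{eq:kernel}. Thus $\|P_n\|\le C\log n$.

For $p=2$ and general $d$, expand in products of Legendre polynomials in $x_2,\dots,x_d$. This decomposition is orthogonal both for $\mu$ and for $\rho\,d\mu$. It shows that $\rho$ is quasi-definite, and that $P_n$ is an orthogonal direct sum of zero operators and one-variable projections of degree at most $n$.
\end{proof}

\begin{remark}\label{rem:two}
Corollary~\ref{cor:definite} does not extend to all compact sets. Take $p=2$ and $\rho=(x+2)\sgn x$ on $\{b\le|x|\le1\}$, where $0<b<1$. Formulas \eqref{eq:chihara} and \eqref{eq:Pn} hold with $[b^2,1]$ in place of $[0,1]$. There the weights $1$, $4-y$ and $y^{\pm1/2}$ are all comparable, so the $P_n$ are uniformly bounded although $\rho$ takes both signs.
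\end{remark}

\section{Conclusions and Open Questions}\label{sec:end}

On the cube with Lebesgue measure and bases ordered by total degree, the uniform boundedness assumption of \cite{Z} admits only definite functionals. A network representing the weight can therefore be constrained to be positive without excluding any uniformly bounded family of projections. The assumption also cannot be dropped from the Galerkin theorem. For $T=0$, the projected solutions of $x=T(x)+f$ are $P_nf$. By Corollary~\ref{cor:definite} and the Banach--Steinhaus theorem, for every sign-changing quasi-definite weight they are unbounded for some $f\in L^p$.

On the other hand, the loss can be as small as one logarithm. For the weights of Theorem~\ref{thm:example} we have $\|f-P_nf\|_p\le C(\log n)\dist_{L^p}(f,\Pi_n)$ for $n\ge2$.

Three questions are not settled here. We have not shown that the order $\log N$ is attained when $d\ge2$ and $p\ne2$. For sign-changing weights that vanish on a set of positive measure, we obtain unboundedness but no rate. Finally, it would be interesting to know which compact sets behave like the cube, and which behave like the two intervals of Remark~\ref{rem:two}.

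\end{document}
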